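# Extracting Invariant DAGs from Markov Equivalence Classes: A Dichotomy and Approximation Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The iDAG framework for domain generalization seeks the structure common to the causal graphs of all training domains. It avoids learning one graph per domain and intersecting them, because each graph is determined only up to Markov equivalence. We measure this obstacle when the equivalence classes of $E$ domains on $n$ observed variables are given exactly. Given groups of domains, we ask for one DAG from each class such that every adjacency common to a group has the same direction throughout that group. This is solvable in polynomial time if any two groups are nested or disjoint, and it is NP-complete for every other fixed family of groups. In particular, if the adjacencies shared by all domains keep their directions, then for any $E$ we can determine in polynomial time which features are certainly, possibly, or never ancestors of the label in the invariant DAG. Without that assumption, the largest invariant DAG is APX-hard but approximable within a factor 2 for two domains. It is NP-hard to approximate within any constant for every fixed $E\ge3$. For unbounded $E$, a factor $n$ is achievable and a factor $n^{1-\varepsilon}$ is NP-hard.

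## 1. Introduction

Domain generalization (DG) looks for predictors that remain accurate outside the training domains. Huang et al. [1] approach it through an *invariant DAG*, defined as the common structure of the domain-specific causal graphs. Their method, iDAG, predicts the label from its ancestors in this graph.

The definition suggests a direct algorithm: learn a DAG in each domain and keep the shared arcs. Section 4.2 of [1] sets this algorithm aside because Markov equivalence may make the extraction difficult, and fits a single graph to all domains instead. The difficulty is not quantified there. Each domain offers up to exponentially many equivalent DAGs, and the choices interact, as Figure 1 shows.

```
Domain 1:   y --- z1 --- z2 --- z3
Domain 2:   y --- z1 --- z3 --- z2
```

*Figure 1. Neither domain has a v-structure, so neither determines the direction of any edge. However, $y\to z_1$ forces $z_2\to z_3$ in the first domain and $z_3\to z_2$ in the second. If the two shared adjacencies keep their directions, then $z_1\to y$ is identified. Both paths can be oriented away from $z_2$, so the assumption can be met.*

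In this work, we determine how far the direct approach can go when the classes are known exactly.

- **Agreement has a complete dichotomy.** Making the DAGs agree within prescribed groups of domains takes polynomial time if the groups are pairwise nested or disjoint. For every other fixed family it is NP-complete (Theorem 1). For example, agreement on the adjacencies common to *all* domains is easy for any number of domains, while agreement between *every two* domains is hard from three domains on.
- **The identifiable features can be computed.** If the adjacencies common to all domains keep their directions, we can decide in polynomial time whether the classes force, exclude, or leave open that a feature is an invariant ancestor of the label (Theorem 2).
- **Approximation breaks down at three domains.** If shared adjacencies may reverse, the largest invariant DAG has a 2-approximation for two domains. Unless P = NP, it has no constant-factor approximation for three (Theorem 3).

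These results concern the graph problem on a fixed set of variables. We make no claim about learning the features or estimating the classes from samples.

## 2. Related Works

**Domain Generalization.** Invariant causal prediction [2] and invariant risk minimization [3] look for a predictive relation that is the same in all domains. Gu et al. [4] prove NP-hardness for finding an invariant linear predictor. Their hardness concerns regression coefficients, whereas ours comes only from the choice of Markov equivalent graphs.

**Multiple DAGs.** Joint estimation of several DAGs usually assumes one topological order for all of them [5, 6]. Under that assumption, Chang and Taskin [6] give a sufficient condition for heterogeneous domains to identify the order up to two candidates. A common order implies every agreement condition studied here. Theorem 2 needs only the weaker conditions, and its criterion is necessary and sufficient. Peña [7] proves NP-hardness for a different task, finding a smallest consensus independence map of given DAGs. We know of no earlier complexity classification for intersecting equivalence classes.

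**Markov Equivalence.** For one class, prescribed arcs can be tested in polynomial time [8, 9]. Safaeian et al. [10] already check such arcs pair by pair, and we do not claim pairwise criteria for a single class as new. Our question is when the resulting cycles can be removed in several classes *simultaneously*. We also adapt two single-class ideas: the critical sets of Fang and He [11], and the clique-picking recursion of Wienöbst et al. [12].

## 3. Notation and Preliminary

Let $V=\{z_1,\dots,z_d,y\}$ and $n=d+1$. Edges are undirected and arcs are directed. A *v-structure* is a pair of arcs $a\to b\leftarrow c$ with $a,c$ nonadjacent. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [13]. A class is represented by its CPDAG $C$, which directs precisely the edges on which all members agree. We write $[C]$ for the class. The *chain components* of $C$ are the connected components of its undirected part.

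We use three standard facts.

- **(F1)** [14] No cycle of $C$ contains an arc and has all of its arcs pointing the same way around. Each chain component induces an undirected chordal graph. The members of $[C]$ are obtained by orienting each chain component independently, with no directed cycle and no v-structure inside it.
- **(F2)** [8, 9] Whether some member of $[C]$ contains a given set of arcs can be decided in polynomial time.
- **(F3)** [15] A chordal graph can be ordered in polynomial time, starting at any vertex, so that the earlier neighbours of each vertex form a clique. It has at most $n$ maximal cliques, and they can be listed in polynomial time.

### 3.1. Investigating the Shared Subgraph

The input consists of CPDAGs $C^1,\dots,C^E$ on $V$, with skeletons $H^1,\dots,H^E$. A *group* is a nonempty set $S\subseteq[E]$, and its shared skeleton is $H_S=\bigcap_{e\in S}H^e$. Put $H=H_{[E]}$, and let $m$ be its number of edges.

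**Definition 1 (Selections).** A *selection* is a tuple $\mathbf D=(D^1,\dots,D^E)$ with $D^e\in[C^e]$. Its *invariant DAG* is
$$\mathrm{Inv}(\mathbf D)=\bigcap_{e=1}^E D^e .$$
The selection is *coherent on $S$* if all $D^e$ with $e\in S$ orient $H_S$ identically. For a family $\mathcal F$ of groups, it is *$\mathcal F$-coherent* if it is coherent on every $S\in\mathcal F$.

A family is *laminar* if any two of its groups are nested or disjoint. The basic example is $\mathcal F=\{[E]\}$, which says that the invariant DAG retains every adjacency shared by all domains. Larger laminar families describe hierarchies of domains.

## 4. Method

We first relax each class to the solutions of a 2-CNF formula, which may contain cycles (Section 4.1). We then remove the cycles jointly (Section 4.2). This gives the invariant features (Section 4.3) and algorithms for the largest invariant DAG (Section 4.4).

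### 4.1. Relaxed Orientations for One Domain

Two arcs, possibly equal, are *compatible in $C$* if some member of $[C]$ contains both. An orientation of the skeleton is *relaxed for $C$* if every two of its arcs are compatible. Every member is relaxed.

Use one Boolean variable per edge and one clause per incompatible pair. The relaxed orientations are then the solutions of a 2-CNF formula $\Phi(C)$, which is computable in polynomial time by (F2).

**Lemma 1.** *Let $O$ be relaxed for $C$.*

*(a) Each strongly connected component $K$ of $O$ is a clique inside one chain component $U$. A vertex of $U\setminus K$ with an arc into $K$ has arcs to all of $K$.*

*(b) Every acyclic orientation that agrees with $O$ on the edges between different strong components belongs to $[C]$.*

Appendix A gives the proof. The lemma motivates a repair operation. Let $O$ orient any graph on $V$. An acyclic set $B$ of arcs on edges of that graph *fits* $O$ if each arc of $B$ belongs to $O$ or has both ends in one strong component of $O$.

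For such $B$, define $\mathrm{Rep}(O,B)$ by keeping the arcs of $O$ between different strong components and orienting the remaining edges along a topological order of $(V,B)$. It has three properties.

- **(R1)** $\mathrm{Rep}(O,B)$ contains $B$ and fits $O$. It is acyclic because a cycle would have to lie inside one strong component of $O$.
- **(R2)** If $O\subseteq O'$, every set that fits $O$ also fits $O'$.
- **(R3)** If $O$ is relaxed for $C$, then $\mathrm{Rep}(O,B)\in[C]$, by Lemma 1(b).

### 4.2. Searching for Coherent DAGs

**Theorem 1 (Dichotomy).**

*(a) For laminar $\mathcal F$, one can find an $\mathcal F$-coherent selection, or decide that none exists, in polynomial time. Both $E$ and $\mathcal F$ may be part of the input.*

*(b) For every fixed $E$ and every fixed $\mathcal F$ that is not laminar, deciding whether an $\mathcal F$-coherent selection exists is NP-complete.*

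Part (a) is proved in Appendix B and part (b) in Section 5.2. The algorithm solves one 2-SAT instance and then repairs the groups from the largest to the smallest. In a laminar family, each group inherits its commitments from a single parent. When two groups cross, a domain inherits two sets of commitments, and their union can contain a cycle.

### 4.3. Invariant Features from the Classes

The mask used by iDAG retains the ancestors of $y$ in the invariant DAG. Different coherent selections may have different ancestors.

**Theorem 2.** *Let $\mathcal F$ be laminar with $[E]\in\mathcal F$, and suppose an $\mathcal F$-coherent selection exists. For each feature $z$, one can decide in polynomial time whether $z$ is an ancestor of $y$ in $\mathrm{Inv}(\mathbf D)$ for all, for none, or for some but not all $\mathcal F$-coherent selections $\mathbf D$.*

Appendix C gives the proof. This classification cannot be improved for faithful linear Gaussian models whose coefficients and noise variances may vary freely between domains. In that model every member of $[C^e]$ can generate the distribution of domain $e$, so no amount of data settles a feature of the third kind.

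### 4.4. The Largest Invariant DAG

If some shared adjacencies reverse, there may be no selection coherent on $[E]$. We then look for a selection attaining
$$\mathrm{OPT}=\max_{\mathbf D}|\mathrm{Inv}(\mathbf D)|,$$
where $|\cdot|$ counts arcs. A $\rho$-approximation returns, in polynomial time, a selection with at least $\mathrm{OPT}/\rho$ invariant arcs.

**Theorem 3.**

*(a) For $E=2$, there is a 2-approximation, and every fixed factor below $119/118$ is NP-hard.*

*(b) For every fixed $E\ge3$, every constant factor is NP-hard.*

*(c) When $E$ is part of the input, there is an $n$-approximation, and the factor $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$.*

*(d) For any $E$, whether $\mathrm{OPT}\ge m-k$ can be decided in time $2.3146^k\,\mathrm{poly}(n,E)$.*

The algorithms are in Appendix D and the lower bounds in Section 5.3. By part (d), the problem stays tractable when only logarithmically many shared adjacencies must be lost. By parts (b) and (c), no efficient method has a good worst-case guarantee in general, unless P = NP.

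## 5. Hard Instances

### 5.1. Setup

Every construction has a set of *items*. Item $f$ has its own two vertices $u_f,v_f$, and it is *forward* in a DAG that contains $u_f\to v_f$. Vertices not used by a domain are isolated in that domain.

**Rigid domains.** Given vertex-disjoint arcs $s_i\to t_i$, add a new vertex $r$ and all arcs $r\to t_i$. Every arc lies in a v-structure, so this DAG is the only member of its class.

**Selector domains.** Give each item a *tag* $(X,\alpha)$, consisting of a variable and a value. For each tag, form a clique on the vertices of the items that carry it. For each variable $X$, add a new vertex $h_X$ adjacent to $v_f$ for every item $f$ whose variable is $X$. The selector class consists of the DAGs with this skeleton and no v-structure.

**Lemma 2.**

*(S1) In each member of a selector class, forward items with the same variable have the same value.*

*(S2) If one assignment makes the tags of all items in a set $J$ true, then some member has exactly $J$ as its forward items.*

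*Proof.* Suppose $f,g$ violate (S1). The path $u_f,v_f,h_X,v_g,u_g$ is induced, and both end arcs point inward. It therefore contains a v-structure, a contradiction.

For (S2), order the vertices belonging to each variable $X$ as follows. First comes the clique of its assigned value, with $u_f$ before $v_f$ exactly when $f\in J$. Then come $h_X$, the remaining $v_f$, and finally the remaining $u_f$. The earlier neighbours of each vertex form a clique, so orienting along this order creates no v-structure. ∎

### 5.2. Crossing Groups

*Proof of Theorem 1(b).* A selection is a certificate, so the problem is in NP. We reduce from 3-SAT with three distinct variables per clause.

Create an item $(j,k)$ for position $k\in\mathbb Z_3$ of clause $j$. Tag it with the variable of that literal and the value that makes the literal true. Form three classes:

1. the selector class of these tags;
2. the rigid class of the arcs $u_{j,k}\to v_{j,k+1}$;
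3. the class of all acyclic orientations of disjoint cliques, one on the six vertices of each clause.

Items in one clause have different tags. Hence classes 1 and 3 share exactly the item edges, classes 2 and 3 share exactly the edges $u_{j,k}v_{j,k+1}$, and classes 1 and 2 share no edge.

Since $\mathcal F$ is not laminar, it contains $S,T$ with $S\setminus T$, $T\setminus S$ and $S\cap T$ all nonempty. Give these three sets of domains classes 1, 2 and 3, respectively. Give all other domains the edgeless graph.

Suppose a selection is coherent on $S$ and $T$. A DAG chosen in $S\cap T$ contains all arcs $u_{j,k}\to v_{j,k+1}$ and agrees with a selector member on all items. If clause $j$ had no forward item, this DAG would contain the cycle
$$v_{j,0}\to u_{j,0}\to v_{j,1}\to u_{j,1}\to v_{j,2}\to u_{j,2}\to v_{j,0}.$$
So every clause has a forward item, and (S1) gives a satisfying assignment.

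Conversely, take a satisfying assignment and use (S2) to make exactly the true items forward. In each clause, the three rigid arcs run one way around the hexagon and some item runs the other way. These six arcs are acyclic, so they extend to a linear order of the clique. Use the same DAG for all copies of a class. Any two chosen DAGs now agree on all their common edges, so the selection is coherent on every group. ∎

### 5.3. Inapproximability

**Two domains.** Max-Cut is NP-hard to approximate within any fixed factor below $17/16$ [16]. Take an instance with $q$ edges and maximum cut $c\ge q/2$. Introduce Boolean variables $x_i$ for its vertices and $t_g$ for its edges. For each edge $g=ij$, write the four clauses
$$(x_i=\alpha\ \vee\ t_g=1-\alpha),\qquad (x_j=\alpha\ \vee\ t_g=\alpha),\qquad \alpha\in\{0,1\}.$$
The best choice of $t_g$ satisfies four of them if $x_i\ne x_j$, and three otherwise.

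Create one item per clause. Domain 1 is the selector tagged by the left literals. Domain 2 is the selector tagged by the right literals, with the roles of $u_f$ and $v_f$ exchanged. No two items have the same pair of tags, so $H$ consists of the item edges.

An item on which the two DAGs agree is forward in one of the selectors. By (S1), one assignment satisfies the clauses of all such items.

Conversely, fix an assignment. By (S2), let the forward items of domain 1 be those whose left literal is true. Let the forward items of domain 2 be those whose right literal is true and whose left literal is false. The DAGs then agree on the item of every satisfied clause.

Thus $\mathrm{OPT}=3q+c\le7c$. A selection of value at least $(1-\delta)\mathrm{OPT}$ gives a cut of size at least $(1-7\delta)c$. Finding one is NP-hard for fixed $\delta<1/119$, which proves the lower bound in Theorem 3(a).

**Three domains.** A Label Cover instance is a bipartite graph with a set of allowed label pairs on each edge. For every fixed $\eta>0$, it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which no labelling satisfies more than an $\eta$ fraction [17, 18].

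Create an item $(i,j,\alpha,\beta)$ for each edge $ij$ and each allowed pair $(\alpha,\beta)$. Domain 1 is the selector with tags $(i,\alpha)$. Domain 2 is the selector with tags $(j,\beta)$. Domain 3 is rigid with every item forward, and any further domains copy it. Every invariant arc is then a forward item.

By (S1), the invariant items are consistent with a single labelling, so they correspond to distinct edges that it satisfies. By (S2), every labelling yields one invariant arc per satisfied edge. Hence $\mathrm{OPT}$ equals the Label Cover optimum, which proves Theorem 3(b).

**Many domains.** Maximum independent set on $N$ vertices is NP-hard to approximate within $N^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$ [19]. Given a graph with at least one edge, create an item for each vertex and a rigid domain with every item forward.

For each edge $fg$, add a domain with no v-structures whose skeleton consists of the item edges and $v_fv_g$. This domain permits exactly those sets of forward items that do not contain both $f$ and $g$. Therefore $\mathrm{OPT}$ is the independence number. Since $n=2N+1$, the lower bound in Theorem 3(c) follows. ∎

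## 6. Conclusion

When the domain classes are known and shared adjacencies keep their directions, Markov equivalence is no computational obstacle to extracting an invariant DAG or its identifiable features. The problem becomes hard when agreement is required on crossing groups, or when shared adjacencies may reverse and as many as possible are to be kept. We have not determined the best approximation factor for two domains, which lies between $119/118$ and $2$ if P ≠ NP, nor its growth with $n$ for fixed $E\ge3$.

## Appendix

### A. Proof of Lemma 1

By compatibility, $O$ contains every arc of $C$ and has no v-structure inside a chain component. By (F1), its directed cycles stay inside chain components. We therefore work inside one chain component $U$.

**Claim.** *If $w\to b\to c$ in $O[U]$ and $w,c$ are nonadjacent, then $c$ cannot reach $b$ in $O[U]$.*

Delete $w$ and its neighbours from $U$, and let $X$ be the remaining connected component that contains $c$. Every vertex of $U\setminus X$ adjacent to $X$ is a neighbour of $w$.

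Consider any member $D$ containing $w\to b$. For $x\in X$, take a shortest path from $b$ to $x$ in $U[X\cup\{b\}]$ and prepend $w$. This path is induced and starts with $w\to b$. Since $D[U]$ has no v-structure, the whole path is directed. So $w$ is an ancestor in $D$ of every vertex of $X$.

Suppose $D$ also contains $x\to s$ with $x\in X$ and $s\in U\setminus X$. Then $s\to w$ would close a cycle, and $w\to s$ would create a v-structure. Every such arc $x\to s$ is thus incompatible with $w\to b$. No arc of $O[U]$ leaves $X$, and $b\notin X$, which proves the claim.

*Part (a).* Suppose $w\in U\setminus K$ and $w\to b\in K$. For any arc $b\to c$ inside $K$, the claim makes $w$ adjacent to $c$. The arc $c\to w$ would put $w$ in $K$, so $w\to c$. By strong connectivity, $w$ has arcs to all of $K$.

If $K$ is not a clique, choose a shortest directed path $p_0\to\dots\to p_\ell$ in $K$ among those with distinct nonadjacent ends. The claim gives $\ell\ge3$. By minimality, $p_1$ and $p_\ell$ are adjacent, and the arc is not $p_1\to p_\ell$. Then $p_0\to p_1\leftarrow p_\ell$ is a v-structure, a contradiction.

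*Part (b).* Consider the parents in $U$ of a vertex $v\in K$ in the new orientation. Those outside $K$ are parents of $v$ in $O$, so they are pairwise adjacent. By (a), they are adjacent to all of the clique $K$. Thus no v-structure arises in $U$. The arcs of $C$ are unchanged, so (F1) applies. ∎

### B. Proof of Theorem 1(a)

Let $\Phi_{\mathcal F}$ be the conjunction of the formulas $\Phi(C^e)$, on separate variables, with the equalities that express coherence on each $S\in\mathcal F$. This is a 2-CNF formula. Theorem 1(a) is the case $R=\emptyset$ of the next lemma.

**Lemma 3.** *Let $\mathcal F$ be laminar, and let $R$ be a set of arcs on edges of $H$. An $\mathcal F$-coherent selection with $R\subseteq\mathrm{Inv}(\mathbf D)$ exists if and only if $R$ is acyclic and $\Phi_{\mathcal F}$ has a solution containing $R$ in every domain. Such a selection can be found in polynomial time.*

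*Proof.* Necessity is immediate. For sufficiency, find such a solution $(O^1,\dots,O^E)$ by 2-SAT. Add all singleton groups to $\mathcal F$, which preserves laminarity and coherence. For $S\in\mathcal F$, let $O_S$ be the common orientation of $H_S$. If $S\subseteq T$, then $O_T\subseteq O_S$.

Process the groups in order of decreasing size, and set
$$A_S=\begin{cases}\mathrm{Rep}(O_S,R)&\text{if $S$ is maximal},\\ \mathrm{Rep}(O_S,A_T)&\text{if $T$ is the smallest group strictly containing $S$.}\end{cases}$$
Laminarity makes $T$ unique. The first case is defined because $R\subseteq O_S$. The second is defined because $A_T$ fits $O_T$ by (R1), and hence fits $O_S$ by (R2).

By (R3), $D^e=A_{\{e\}}$ belongs to $[C^e]$. The groups containing $e$ form a chain, so by (R1), $D^e$ contains $R$ and every $A_S$ with $e\in S$. Since $A_S$ orients all of $H_S$, the selection is coherent on $S$. ∎

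### C. Proof of Theorem 2

Call a set of arcs *feasible* if it lies in the invariant DAG of some $\mathcal F$-coherent selection. Lemma 3 tests this in polynomial time. Since $[E]\in\mathcal F$, each such invariant DAG orients every edge of $H$.

For distinct edges $ab,bc$ of $H$, draw a *link* from the arc $a\to b$ to the arc $b\to c$ if $\{a\to b,\ c\to b\}$ is infeasible. Let $W_z$ consist of the neighbours $w$ of $z$ in $H$ for which a chain of zero or more links leads from $z\to w$ to an arc with head $y$. We claim that, for every $\mathcal F$-coherent $\mathbf D$,
$$z\text{ is an ancestor of }y\text{ in }\mathrm{Inv}(\mathbf D)\iff (z\to w)\in\mathrm{Inv}(\mathbf D)\text{ for some }w\in W_z .$$

If $\mathrm{Inv}(\mathbf D)$ contains the first arc of a link, it contains the second. This proves the implication from right to left.

For the converse, take a shortest directed path $z=p_0\to\dots\to p_\ell=y$ in $\mathrm{Inv}(\mathbf D)$. An edge $p_{i-1}p_{i+1}$ of $H$ would give a shortcut or a cycle. These two vertices are therefore nonadjacent in some $H^e$. The triple $p_{i-1},p_i,p_{i+1}$ is not a v-structure of $D^e$, so it is not a v-structure of any member of $[C^e]$. Consecutive arcs of the path are thus linked, and $p_1\in W_z$.

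It follows that $z$ is an ancestor in some $\mathcal F$-coherent selection exactly when $\{z\to w\}$ is feasible for some $w\in W_z$. It is a non-ancestor in some such selection exactly when $\{w\to z:w\in W_z\}$ is feasible. ∎

### D. Algorithms for Theorem 3

Call a set of arcs on $H$ *admissible* if every two of its arcs, possibly equal, are compatible in every domain. Every invariant DAG is admissible.

**Lemma 4.** *From an admissible set $R$, one can compute in polynomial time a selection with at least $|R|$ invariant arcs.*

*Proof.* The coordinatewise majority of three solutions of a 2-CNF formula is a solution. By induction on size, this shows that every subset of $R$ extends to a solution of $\Phi(C^e)$. Subsets of size at most two extend by admissibility. For a larger subset, omit each of three distinct arcs in turn and take the majority of the three extensions.

So 2-SAT finds relaxed orientations $O^e\supseteq R$. The set $R$ has at most one arc per edge, so $R'=\mathrm{Rep}(R,\emptyset)$ is defined and has $|R|$ arcs. By (R1) and (R2), it fits every $O^e$. By (R1) and (R3), the DAGs $\mathrm{Rep}(O^e,R')$ form a selection and all contain $R'$. ∎

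**Part (d).** If $m-k\le1$, the question is settled by checking single arcs. Otherwise, form a graph on the $2m$ arcs of $H$, joining distinct arcs that are incompatible in some domain. Opposite arcs give a perfect matching of size $m$. The independent sets of size at least two are exactly the admissible sets of size at least two.

By Lemma 4, $\mathrm{OPT}\ge m-k$ if and only if this graph has a vertex cover of size at most $m+k$. Whether a graph has a vertex cover exceeding its maximum matching by at most $k$ is decidable in time $2.3146^k$ times a polynomial [20].

**Part (c).** Fix $u\in V$. By (F1) and (F3), every class has a member in which all undirected edges at $u$ point away from $u$. This member contains every arc out of $u$ that occurs in any member. The resulting selection therefore retains all arcs out of $u$ in an optimal invariant DAG. The best choice of $u$ gives at least $\mathrm{OPT}/n$ arcs.

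**Part (a).** We first optimize over the relaxed orientations of one class.

**Lemma 5.** *Given rational weights on arcs, a relaxed orientation of maximum weight can be found in polynomial time.*

*Proof.* By (F1), it suffices to treat one chain component $U$. A *region* is either $U$ or a connected component of $U-K$ for a maximal clique $K$. There are $O(n^2)$ regions by (F3). The outside neighbours $N(X)$ of a region $X$ in $U$ form a clique.

An *expansion* of $X$ orients all edges of $U$ that meet $X$, as follows.

1. Choose a maximal clique $K$ of $U$ that meets $X$ and satisfies $N(X)\subseteq K\subseteq X\cup N(X)$.
2. Direct the edges between $N(X)$ and $K\cap X$ into $K\cap X$, and orient the edges inside $K\cap X$ arbitrarily.
3. Expand each connected component $X'$ of $U[X\setminus K]$.

Each $X'$ is a smaller region, because $N(X')\subseteq K$. Dynamic programming over regions therefore finds a heaviest expansion, taking the heavier direction of each edge inside $K\cap X$. It remains to show that the expansions of $U$ are exactly its relaxed orientations.

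*Expansions are relaxed.* The sets $K\cap X$ used in the recursion partition $U$, and arcs between these sets point down the recursion. All parents of a vertex of $K\cap X$ lie in the clique $K$. Reorienting each set along any linear order thus gives an acyclic orientation without v-structures. The orders can be chosen to preserve any two given arcs, so those arcs are compatible.

*Relaxed orientations are expansions.* Let $O$ be relaxed, and let $X$ be a region that no arc of $O$ leaves, starting with $X=U$. It suffices to find a clique $K$ as in step 1 that receives no arc from $X\setminus K$. No arc then leaves any $X'$, and the argument repeats.

First, some vertex of $X$ is adjacent to all of $N(X)$. To see this, let $L_0$ be a source strong component of $O[X]$. It is also a strong component of $O$. For $s\in N(X)$, a shortest path from $s$ through $X$ to $L_0$ is induced and starts with an arc out of $s$, so it is directed. Since $L_0$ is a source, the path has length one. Lemma 1(a) then makes $s$ adjacent to all of $L_0$.

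Now grow a clique $Q$ from $Q=N(X)$, maintaining that no arc enters $Q$ from $X\setminus Q$. Let $Y$ be the set of vertices of $X\setminus Q$ adjacent to all of $Q$. It is initially nonempty.

Every vertex of $Q$ is a parent of every vertex of $Y$. As there are no v-structures, all parents of vertices in $Y$ lie in $Q\cup Y$. Add to $Q$ a source strong component of $O[Y]$. This component is a clique by Lemma 1(a), so $Q$ remains a clique with the maintained property.

Repeat until $Y$ is empty. Since $Q$ now meets $X$, any further vertex adjacent to all of $Q$ would lie in $Y$. Hence $K=Q$ is maximal. ∎

Let $E=2$, and fix a reference direction for each edge of $H$. Record each relaxed orientation for $C^e$ by the $0/1$ vector marking the edges of $H$ on which it takes that direction. Let $P_e\subseteq[0,1]^m$ be the convex hull of these vectors.

Lemma 5 gives linear optimization over $P_e$. For rational polytopes whose vertices have polynomial encoding length, optimization and separation are polynomial-time equivalent, and either allows a point to be written as a convex combination of vertices in polynomial time [21, Chapter 6]. We can therefore find
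$$(p,q)\in\arg\max_{P_1\times P_2}\ \sum_{f}\bigl(1-|p_f-q_f|\bigr),$$
where $f$ ranges over the edges of $H$, and decompose $p$ and $q$ into polynomially many vertices. The maximum is at least $\mathrm{OPT}$.

Draw one vertex from each decomposition independently. For an edge $f$, put $a=\min(p_f,q_f)$, $b=\min(1-p_f,1-q_f)$ and $t=|p_f-q_f|$, so that $a+b+t=1$. The two draws agree on $f$ with probability
$$a(a+t)+b(b+t)\ \ge\ (a+b)\Bigl(\frac{a+b}{2}+t\Bigr)\ \ge\ \frac{1-|p_f-q_f|}{2}.$$
Some pair of vertices therefore agrees on at least $\mathrm{OPT}/2$ edges, and we find it by enumeration. The agreeing arcs are admissible, so Lemma 4 turns them into the required selection. ∎
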